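# Square Root and Fourth Root Complexity of Interior Point Methods for Control Constrained Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of linear systems solved by interior point methods in function space is studied for linear-quadratic problems with box constraints on the control and a Tikhonov parameter $\alpha\ge0$. For an elliptic model problem in dimension $d\le3$, short step pathfollowing is shown to reach the barrier parameter $\varepsilon$ in $\mathcal O((\alpha+\varepsilon)^{-1/2}\log(2+\alpha/\varepsilon))$ steps. For small $\alpha$ and $\varepsilon$, this order is sharp among all methods that move control and adjoint along polynomial arcs of bounded degree in a two-sided neighborhood of the central path. The hard instances have a degenerate active set and a regular switching surface.

Pointwise elimination of the control overcomes this bound. A control reduced long step method is constructed that finds a feasible control with cost within $\varepsilon$ of the optimum from $\mathcal O(\varepsilon^{-1/4})$ linear systems, uniformly in $\alpha$ and without assumptions on the solution. For any control-to-observation operator that is bounded on $L^p$, $1\le p\le2$, the count is $\mathcal O(\varepsilon^{-p/4})$. All linear systems are assumed to be solved exactly.

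**AMS MSC 2020:** 90C51, 49M15, 90C60

**Keywords:** interior point methods in function space, optimal control, bang-bang control, iteration complexity

## 1 Introduction

For a problem with $n$ inequality constraints, interior point theory guarantees $\mathcal O(\sqrt n\log(1/\varepsilon))$ Newton steps. This says little about optimal control, where $n$ grows with every mesh refinement. Function space analyses [14, 17, 19] remove $n$ from the bound, but rely on a fixed Tikhonov parameter $\alpha>0$.

The same holds for the control reduced method of Weiser, Gänzler, and Schiela [20]. Following Hinze [9], they compute the control pointwise from the adjoint state, so that coarse meshes suffice. Their convergence theorem admits relative reductions of the barrier parameter of order at most $\alpha^{5/2}$. It is thus very weak for nearly bang-bang problems, such as their hyperthermia example, and void for $\alpha=0$. Fast local convergence is known under strict complementarity [15, 17] and, for Newton's method at $\alpha=0$, under a regularity assumption on the switching set [18].

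We ask how many steps are really needed as $\alpha\to0$, and whether eliminating the control saves steps as well as mesh points.

For the elliptic model problem of [20], we first improve the admissible reduction of the barrier parameter $\mu$ to order $\sqrt{\alpha+\mu}$ (Theorem 3.2). We then prove a matching lower bound for methods that follow polynomial arcs in a two-sided neighborhood of the central path (Theorem 4.5). It applies when the unregularized problem has both a regular switching surface and a region where strict complementarity fails. For such methods, $1/(\alpha+\mu)$ takes over the role of $n$.

Elimination does better. If the switching is steep enough, the method of [20] needs only $\mathcal O(\log(1/\varepsilon))$ steps on the same instances (Theorem 4.8). Our main result, Theorem 5.3, needs no structural assumption. It gives a control reduced long step method that attains the cost error $\varepsilon$ with $\mathcal O(\varepsilon^{-p/4})$ linear systems whenever the control-to-observation operator is bounded on $L^p$, $1\le p\le2$. The exponent is $1/4$ for the model problem, and below $1/2$ for standard parabolic, hyperbolic, and boundary control problems.

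For comparison, the usual bound for accelerated projected gradient methods, whose steps are cheaper, is $\mathcal O(\varepsilon^{-1/2})$ [3]. For $p=1$, the best general count of linear systems we can extract from the literature is $\varepsilon^{-1/3}$ up to logarithms, by applying ball acceleration [4] to a smoothed dual problem. Lower bounds for pathfollowing are known for specially designed linear programs [1, 6, 16], and we take the idea of counting segments in a neighborhood from that literature. Growing iteration counts of active set strategies are studied in [13].

Our long step method uses Peaceman–Rachford splitting, with the energy identity behind [12] and averaging as in [8]. Splitting has been combined with barriers in [11], and our feasibility repair resembles the treatment of overflow in [10]. What is new is the choice of pointwise weights, together with the invariant that lets the barrier renew them.

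Section 2 derives estimates for the eliminated control and the central path. The short step method is analyzed in Section 3 and the lower bound is proved in Section 4. Section 5 contains the long step method, and Section 6 lists examples.

## 2 Elimination of controls

Up to Section 4 we consider the model problem of [20],

$$\min J(u)=\tfrac12\|Su-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad -1\le u\le1, \tag{1}$$

with $y_d\in L^2$ and $0\le\alpha\le1$. Here $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded $C^3$ domain of measure $\omega$, and $\|\cdot\|$ is the $L^2$-norm. $S$ is the inverse of $Ly=-\operatorname{div}(a\nabla y)+by$ with homogeneous Dirichlet conditions, where $a\in C^{1,1}(\bar\Omega)$ is symmetric and uniformly positive definite and $0\le b\in C^{0,1}(\bar\Omega)$.

Generic constants $c>0$ never depend on $\alpha$, $\mu$, or $\varepsilon$. On $X=H^2\cap H^1_0$ we use the norm $\|v\|_X=\|Lv\|$. Elliptic regularity and Sobolev embedding [7] give

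$$\|v\|_{C^{0,1/2}(\bar\Omega)}\le c\|v\|_X. \tag{2}$$

For a control $u$ we write
$$s_+=1-u,\qquad s_-=1+u,\qquad s=\min(s_+,s_-).$$
We also set $\operatorname{soft}_\beta(t)=\operatorname{sign}(t)\max(|t|-\beta,0)$. A feasible $u^*$ with adjoint $\lambda^*=S(y_d-Su^*)$ is optimal if and only if $u^*=\operatorname{sign}q^*$ wherever $q^*=\lambda^*-\alpha u^*$ is nonzero. In this case $q^*=\operatorname{soft}_\alpha(\lambda^*)$, and every feasible $u$ satisfies

$$J(u)-J(u^*)=H(u)+\tfrac12\|S(u-u^*)\|^2+\tfrac\alpha2\|u-u^*\|^2,\qquad H(u)=\int|q^*|\,|u-u^*|. \tag{3}$$

If moreover $\lambda=\alpha u+\eta_+-\eta_-$, then pointwise

$$(\lambda-\lambda^*)(u-u^*)=\alpha(u-u^*)^2+|q^*|\,|u-u^*|+\sum_\pm\eta_\pm(s_\pm^*-s_\pm). \tag{4}$$

As in [20], the eliminated control $u(\lambda;\mu)$ is the unique root in $]-1,1[$ of

$$\alpha u+\frac\mu{1-u}-\frac\mu{1+u}=\lambda. \tag{5}$$

Primes denote derivatives with respect to $\lambda$. The scale on which this function bends is
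$$r=r(\mu)=\sqrt{\mu(\alpha+\mu)}.$$

**Lemma 2.1.** *For all $\lambda\in\mathbb R$ and $\mu>0$,*
$$0<u'\le\min\Big(\frac1{\alpha+\mu},\frac{s^2}\mu\Big),\qquad |u''|\le\frac{2(u')^{3/2}}{\sqrt\mu},\qquad|\partial_\mu u|\le\frac{u'}s.$$
*Each $f\in\{s_+,s_-,u'\}$ satisfies $|\partial_\lambda\log f|\le2/r$ and $|\partial_\mu\log f|\le3/\mu$. If $|\lambda|>\alpha$, then $s\le\mu/(|\lambda|-\alpha)$.*

*Proof.* Differentiation of (5) gives
$$1/u'=\alpha+\mu s_+^{-2}+\mu s_-^{-2},\qquad \partial_\mu u=u'(s_-^{-1}-s_+^{-1}).$$
The derivative of the first expression with respect to $u$ has modulus at most $2\mu s^{-3}$, so $|u''|\le2\mu(u'/s)^3$. With $u'/s^2\le1/\mu$, the three displayed bounds of the lemma follow. They imply $|u''|/u'\le2/r$, $u'/s\le1/r$, and $|\partial_\mu u|/s\le1/\mu$. Furthermore,
$$|\partial_\mu\log u'|\le u'(s_+^{-2}+s_-^{-2})+2\mu(u')^2s^{-4}\le3/\mu.$$
Finally, (5) implies $|\lambda|\le\alpha+\mu/s$. ∎

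The central path $\lambda(\mu)\in X$ is defined by

$$\langle L\lambda-y_d,Lv\rangle+\langle u(\lambda;\mu),v\rangle=0\qquad\forall v\in X. \tag{6}$$

This is the system of [20] after substituting $y=y_d-L\lambda$. Along the path we use the local norms
$$\|v\|_\mu^2=\|v\|_X^2+\int u'(\lambda(\mu);\mu)\,v^2.$$

**Theorem 2.2.** *For $0<\mu\le1$ the path is well defined and continuously differentiable, with*
$$\|\dot\lambda(\mu)\|_\mu\le\sqrt{\omega/\mu},\qquad\|\lambda(\mu)-\lambda^*\|_X^2\le2\omega\mu.$$
*Its control has cost error at most $2\omega\mu$. Along the path, each $f\in\{s_+,s_-,u'\}$ satisfies*

$$\Big\|\frac{d}{d\mu}\log f\Big\|_{L^\infty}\le\frac c{\mu\sqrt{\alpha+\mu}}. \tag{7}$$

*Proof.* Equation (6) characterizes the minimizer of a strongly convex functional on $X$. By (2) the implicit function theorem applies. Differentiating (6) and testing with $\dot\lambda$ gives
$$\|\dot\lambda\|_\mu^2\le\int\frac{u'}s|\dot\lambda|\le\|\dot\lambda\|_\mu\Big(\int\frac{u'}{s^2}\Big)^{1/2}\le\|\dot\lambda\|_\mu\sqrt{\omega/\mu}.$$
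Together with (2) and Lemma 2.1, this yields (7).

Now integrate (4) with $\eta_\pm=\mu/s_\pm$. The left side becomes $-\|S(u-u^*)\|^2=-\|\lambda-\lambda^*\|_X^2$, and the last sum contributes at least $-2\omega\mu$. The remaining claims follow by (3). ∎

## 3 A short step method

**Algorithm 3.1.**

> select $0<\mu^0\le1$ and $\lambda^0\in X$
>
> for $k=0,1,\dots$
>
> $\qquad\mu^{k+1}=\sigma_k\mu^k$
>
> $\qquad$obtain $\lambda^{k+1}$ from $\lambda^k$ by one Newton step for (6) with $\mu=\mu^{k+1}$

This is the method of [20] with exact steps and a variable reduction factor. Consider a Newton step at $\lambda$. The errors $e=\lambda-\lambda(\mu)$ before and $e^+$ after the step satisfy

$$\|e^+\|_X^2+\int u'(\lambda)(e^+)^2=\int Re^+,\qquad R=e\int_0^1\big(u'(\lambda)-u'(\lambda-te)\big)\,dt. \tag{8}$$

We estimate $u''$ relative to $u'$, as in [2]. Step counts will be expressed through
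$$N=\int_\varepsilon^{\mu^0}\frac{d\mu}{\mu\sqrt{\alpha+\mu}}.$$
For $\max(\alpha,2\varepsilon)\le\mu^0$, this has the exact order $(\alpha+\varepsilon)^{-1/2}\log(2+\alpha/\varepsilon)$.

**Theorem 3.2.** *There is $\theta>0$, depending only on $L$ and $\Omega$, with the following property. If $\sigma_k=1-\theta\sqrt{\alpha+\mu^k}$ and*
$$\|\lambda^k-\lambda(\mu^k)\|_{\mu^k}\le\theta\,r(\mu^k)$$
*holds for $k=0$, then it holds for all $k$. In particular, $\|\lambda^k-\lambda^*\|_X\le c\sqrt{\mu^k}$, and $\mu^k\le\varepsilon$ after at most $1+cN$ steps.*

*Proof.* Suppose $\|e\|_{L^\infty}\le r$ in (8). By Lemma 2.1, the values $u'(\lambda-te)$ agree up to a bounded factor, and $|R|\le cr^{-1}\|e\|_{L^\infty}u'(\lambda)|e|$. The Cauchy–Schwarz inequality and (2) give
$$\|e^+\|_\mu\le c\|e\|_\mu^2/r.$$

For $\theta\le1/4$, each interval $[\mu^{k+1},\mu^k]$ contributes an amount of exact order $\theta$ to the integral defining $N$. This gives the step count. By (7), the local norms on this interval agree up to a bounded factor, as do the values of $r$. The induction hypothesis and Theorem 2.2 therefore yield
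$$\|\lambda^k-\lambda(\mu^{k+1})\|_{\mu^{k+1}}\le c\theta r(\mu^k)+c\frac{\mu^k-\mu^{k+1}}{\sqrt{\mu^{k+1}}}\le c\theta\,r(\mu^{k+1}).$$
For small $\theta$, the Newton step reduces this error to $c\theta^2r(\mu^{k+1})\le\theta r(\mu^{k+1})$. ∎

## 4 Pathfollowing without elimination

Classical primal and primal-dual methods keep $u$ as an iteration variable and update it along lines or polynomial arcs. For $0<\gamma<1$, let $\mathcal N_\gamma(\mu)$ consist of the pairs $(u,\lambda)\in L^\infty\times X$ with $|u|<1$ a.e. for which there are multipliers $\eta_\pm>0$ such that

$$\lambda=\alpha u+\eta_+-\eta_-,\qquad\|L\lambda+Su-y_d\|\le\mu/\gamma,\qquad s_\pm\eta_\pm\le\mu/\gamma, \tag{9}$$

$$s_\pm\eta_\pm\ge\gamma\mu. \tag{10}$$

This is the symmetric neighborhood of [5], with a residual admitted.

Given $\gamma$, take $\theta$ small and join the central points at the parameters $\mu^k$ of Theorem 3.2 by segments. By (7), slacks and multipliers change by factors $1+\mathcal O(\theta)$ on each segment. The polygon thus stays in $\mathcal N_\gamma$ and has at most $1+cN$ segments. We show that this order cannot be improved.

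### 4.1 Motion of the switching surface

**Assumption 4.1.** For $\alpha=0$, the optimal adjoint $\psi$ belongs to $C^1(\bar\Omega)$. Its zero set is the disjoint union of $\partial\Omega$ and two compact sets $\Gamma,Z\subset\Omega$, where

- $\Gamma\ne\emptyset$, and $\nabla\psi\ne0$ on $\Gamma\cup\partial\Omega$;
- $|Z|>0$, and the optimal control $u_0$ equals $1$ near $Z$.

Such targets exist for every $L$ and $\Omega$. Take disjoint closed balls in $\Omega$ with centers $x_i$ and radii $R_i$, $i=1,2$. Take $\phi\in C^2(\bar\Omega)$ positive in $\Omega$, with $\phi=0$ and $\nabla\phi\neq0$ on $\partial\Omega$. Let $u_0$ be $-1$ in the second ball and $1$ elsewhere, and set
$$\psi=\phi\,\max(|x-x_1|^2-R_1^2,0)^3\,(|x-x_2|^2-R_2^2),\qquad y_d=Su_0+L\psi.$$

Assumption 4.1 is in force for the rest of this section. Fix an open set $U\supset Z$ on which $u_0=1$, with $\bar U\subset\Omega\setminus\Gamma$. Fix a nonnegative $\chi\in C_c^\infty(U)$ that equals $1$ near $Z$. Let $\pi(t)=\max(-1,\min(t/\alpha,1))$, or $\pi=\operatorname{sign}$ if $\alpha=0$. For small $\alpha$ define

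$$\lambda^*=\psi+\alpha\chi,\qquad u^*=\begin{cases}1&\text{in }U,\\ \pi(\psi)&\text{in }\Omega\setminus U,\end{cases}\qquad y_d^\alpha=Su^*+L\lambda^*.$$

Since $\lambda^*\ge\alpha$ in $U$, the control $u^*$ solves (1) for the target $y_d^\alpha$. We have $y_d^0=y_d$ and $\|u^*-u_0\|_{L^1}\le c\alpha$. By (2) and duality, $S$ is bounded from $L^1$ to $L^2$, so

$$\|y_d^\alpha-y_d\|\le c\alpha. \tag{11}$$

Unless stated otherwise, the target is now $y_d^\alpha$, and $e=\lambda-\lambda^*$. Constants may depend on $\gamma$ and $\psi$.

Call a segment in $\bar\Omega\setminus U$ *transversal* if $\psi$ increases along it with slope at least $c_0$. We fix $c_0,t_0>0$ so small that two properties hold. First, finitely many families of parallel transversal segments cover $\{x\in\Omega\setminus U:|\psi|\le2t_0\}$. Second, every point of $\Gamma$ lies on a transversal segment with $\psi=\pm t_0$ at its ends.

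**Lemma 4.2.** *Let $\lambda\in X$. For $x,x'$ on a transversal segment,*

$$|x-x'|\le c\big(|\lambda(x)-\lambda(x')|+\|e\|_X^2\big). \tag{12}$$

*If $\|e\|_{L^\infty}\le t_0$, then every interval $I\subset[-t_0,t_0]$ satisfies*

$$|\{x\in\Omega\setminus U:\lambda(x)\in I\}|\le c\big(|I|+\|e\|_X^2\big). \tag{13}$$

*If (9) holds with $\mu\le1$, then*

$$\|e\|_X\le\Big(\int s_+\eta_++s_-\eta_-\Big)^{1/2}+\mu/\gamma\le c\sqrt\mu. \tag{14}$$

*Proof.* Outside $U$ we have $\lambda=\psi+e$. Hence (2) gives
$$c_0|x-x'|\le|\lambda(x)-\lambda(x')|+c\|e\|_X|x-x'|^{1/2}.$$
Young's inequality proves (12), and Fubini's theorem then proves (13).

With $\varrho=L\lambda+Su-y_d^\alpha$ we have $S(u-u^*)=\varrho-Le$. Integration of (4) thus yields $\langle Le,\varrho-Le\rangle\ge-\int\sum_\pm s_\pm\eta_\pm$, which implies (14). ∎

The next lemma shows that the barrier term on $Z$ displaces the switching surface by a distance of order $\sqrt\mu$.

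**Lemma 4.3.** *There are $c_1,c_2>0$ such that, for sufficiently small $\alpha$ and $\mu$, every point of $\mathcal N_\gamma(\mu)$ satisfies*
$$e\ge c_1\sqrt\mu-c_2\max_\Gamma|e|\quad\text{on }U\cup\Gamma.$$
*In particular, $\max_\Gamma|e|\ge\kappa\sqrt\mu$ with $\kappa=c_1/(1+c_2)$.*

*Proof.* (i) *The slack on $Z$.* On $Z$ we have $e=\eta_+-\eta_--\alpha s_+$. Where $s_+\le\sqrt\mu$, we obtain $\eta_+\le c\sqrt\mu$ from (2), (9), and (14). By (10), $s_+\ge c\sqrt\mu$ a.e. on $Z$.

(ii) *The control outside $U$.* We first show
$$|u-\pi(\lambda)|\le\frac{\mu}{\gamma\,\big||\lambda|-\alpha\big|}.$$
By symmetry, let $u<\pi(\lambda)$. We use $\lambda-\alpha u\le\eta_+\le\mu/(\gamma(1-u))$. For $\lambda>\alpha$ the claim follows at once. For $|\lambda|<\alpha$ we get $\alpha(\pi-u)(1-\pi)\le\mu/\gamma$, and $\alpha(1-\pi)\ge\alpha-|\lambda|$.

Since also $|u-\pi(\lambda)|\le2$, summing (13) over dyadic intervals around $\pm\alpha$ gives
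$$\|u-\pi(\lambda)\|_{L^1(\Omega\setminus U)}\le c\mu|\log\mu|.$$

Outside $U$, the difference $\pi(\lambda)-\pi(\psi)$ vanishes unless $|\psi|\le\alpha+c\sqrt\mu$. Such points lie within $c(\alpha+\sqrt\mu)$ of $\Gamma\cup\partial\Omega$. There, by (2) and (14),
$$|e|\le E:=\max_\Gamma|e|+c\sqrt\mu\,(\alpha+\sqrt\mu)^{1/2}.$$
The function $t\mapsto\pi(t+E)-\pi(t-E)$ has integral $4E$. By (13) with $e=0$, the values of $\psi$ outside $U$ have a bounded density near zero. Altogether,
$$\|u-u^*\|_{L^1(\Omega\setminus U)}\le c\max_\Gamma|e|+o(\sqrt\mu)\qquad(\alpha,\mu\to0).$$

(iii) *Positivity.* The kernel of $S^2$ is $\langle G(x,\cdot),G(\xi,\cdot)\rangle$, where $G$ is the Green's function of $L$. By (2) it is bounded and continuous. By the strong maximum principle it is positive on $\Omega\times\Omega$, and hence bounded below on $(\bar U\cup\Gamma)\times Z$. Now $e=S^2(u^*-u)+S\varrho$, and $u^*-u=s_+>0$ in $U$. Inserting (i) and (ii) completes the proof. ∎

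### 4.2 Step counts

In a step that changes slacks and multipliers by bounded factors, the switching surface can move only by $\mathcal O(r)$.

**Lemma 4.4.** *There is $M>1$ such that the following holds for every $Q\ge1$ and sufficiently small $\alpha,\mu$. Let $(u^k,\lambda^k,\eta_\pm^k)$, $k=0,\dots,n$, satisfy (9). Suppose that the first point satisfies (10), and that the last satisfies $\int\sum_\pm s_\pm\eta_\pm\le2\omega\mu/(\gamma M)$. If each step increases $s_+,\eta_+,\eta_-$ pointwise by at most the factor $Q$, then*
$$n\ge c(Q)\,(\alpha+\mu)^{-1/2}.$$

*Proof.* By (2) and (14), we can choose $M$ so that $\|e^n\|_{L^\infty}\le\kappa\sqrt\mu/4$ for small $\mu$. Take $\bar x\in\Gamma$ with $|e^0(\bar x)|\ge\kappa\sqrt\mu$. The transversal segment through $\bar x$ contains points $x^k$ with $\lambda^k(x^k)=\alpha$, by the intermediate value theorem.

Since $|x^0-\bar x|\le c(\alpha+\sqrt\mu)$, the estimates (2) and (14) give $|e^0(x^0)|\ge\kappa\sqrt\mu/2$. From $\psi(x^k)=\alpha-e^k(x^k)$ we conclude that
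$$|x^n-x^0|\ge c\sqrt\mu.$$

Next, wherever $|\lambda^k-\alpha|<r$, each of the three terms in
$$\lambda^k-\alpha=\eta_+^k-\eta_-^k-\alpha s_+^k$$
has modulus at most $cr$. Indeed, if $s_+^k\ge1$, then $\eta_+^k\le\mu/\gamma\le r/\gamma$, which bounds the other two. If $s_+^k<1$, then $\eta_-^k\le r/\gamma$. In that case $\eta_+^k$ and $\alpha s_+^k$ differ by at most $cr$ and have product at most $r^2/\gamma$.

Consequently $|\lambda^{k+1}-\alpha|\le cQr$ a.e. near $x^k$, and by continuity at $x^k$. Applying (12) to $\lambda^{k+1}$ gives $|x^{k+1}-x^k|\le cQr$. Thus $n\ge c\sqrt\mu/(Qr)$. ∎

**Theorem 4.5.** *Let Assumption 4.1 hold, and let $0<\gamma<1$ and $m\ge1$. There are $M>1$ and $c,\bar\mu>0$ with the following property for $0\le\alpha\le\bar\mu$ and $0<M\varepsilon\le\mu^0\le\bar\mu$.*

*Let $\mu(t)>0$ run continuously from $\mu^0$ to $\varepsilon$. Let $(u(t),\lambda(t))\in\mathcal N_\gamma(\mu(t))$ be a continuous curve consisting of $n$ arcs, each polynomial in $t$ of degree at most $m$. Then:*

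1. *For the target $y_d^\alpha$, we have $n\ge cN$.*
2. *For the fixed target $y_d$, we have $n\ge c(\alpha+\varepsilon)^{-1/2}$, provided that also $M\alpha\le\mu^0$.*

*Proof.* Take $M$ from Lemma 4.4. Consider a piece of an arc on which $\mu/M\le\mu(t)\le\mu$, with end parameters $t_1,t_2$.

For almost every $x$, the functions $q=\lambda-\alpha u$, $s_+$, and $s_-$ are polynomials in $t$ with $|q|s_+s_-\le2\mu/\gamma$. For polynomials of bounded degree, the product of the maximum norms is at most a constant times the maximum norm of the product, by compactness. Hence
$$\max|q|\cdot\max s_+\cdot\max s_-\le c\mu.$$
If $s_+(t_1)\le\gamma^2/(2M)$, then $s_-(t_1)\ge1$ and $q(t_1)\ge\gamma\mu/(2Ms_+(t_1))$. It follows that $s_+(t_2)\le cs_+(t_1)$. Otherwise the same bound follows from $s_+\le2$.

The argument is symmetric in $t_1,t_2$ and in the two slacks. By (9) and (10), the multipliers therefore also change by bounded factors.

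Let $\mu_i=\mu^0M^{-i}$. For each $i$ with $\mu_{i+1}\ge\varepsilon$, consider the part of the curve that ends when $\mu(t)$ first equals $\mu_{i+1}$ and starts at the last earlier time with $\mu(t)=\mu_i$. By Lemma 4.4, it consists of $n_i\ge c(\alpha+\mu_i)^{-1/2}$ pieces of arcs, and $n_i\ge2$ for small $\bar\mu$. These parts do not overlap, so
$$n\ge\sum_i(n_i-1)\ge cN.$$

For the second claim, stop the curve when $\mu(t)$ first equals $\max(\alpha,\varepsilon)$. By (11), the stopped curve lies in the neighborhoods for $y_d^\alpha$ with a smaller fixed $\gamma$. The first claim then applies, after adjusting the constants. ∎

The upper bound on $s_\pm\eta_\pm$ need not be imposed if the steps are primal-dual Newton steps.

**Corollary 4.6.** *Consider a primal-dual method for the target $y_d^\alpha$. Let $\mu^k$ be the mean value of the products $s_\pm^k\eta_\pm^k$, assumed nonincreasing. Suppose that the method takes Newton steps towards $s_\pm\eta_\pm=\nu^k\in[0,\mu^k]$ with step lengths $t_k\in\,]0,1]$, and maintains positivity and $s_\pm^k\eta_\pm^k\ge\gamma\mu^k$. If it starts in $\mathcal N_\gamma(\mu^0)$ with small $\alpha,\mu^0$, it needs at least $c(\alpha+\mu^0)^{-1/2}$ steps to reach $\mu^k\le\mu^0/M$.*

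*Proof.* For either constraint, write $P^k=s_\pm^k\eta_\pm^k$. The Newton equation gives
$$\frac{s_\pm^{k+1}}{s_\pm^k}+\frac{\eta_\pm^{k+1}}{\eta_\pm^k}=2+t_k\Big(\frac{\nu^k}{P^k}-1\Big)\le2+\frac1\gamma.$$
By the inequality of arithmetic and geometric means, $P^{k+1}\le\max(P^k,(\nu^k)^2/P^k)$. Hence $P^k\le\mu^0/\gamma$ for all $k$. The residual in (9) does not increase, so Lemma 4.4 applies with $\mu=\mu^0$. ∎

**Remark 4.7.** For the target $y_d^\alpha$ and small $\alpha,\mu$, every point of $\mathcal N_\gamma(\mu)$ has cost error at least $c\mu$, by Lemma 4.3 and (3). For $\alpha=0$, Theorem 4.5 therefore says that a cost error $\varepsilon$ requires $c\varepsilon^{-1/2}$ arcs. Methods with pointwise nonlinear corrections, such as [17, 20], are not covered.

In fact, the method of [20] can be exponentially faster. Replacing $\psi$ by $K\psi$, that is, using $y_d=Su_0+KL\psi$, preserves Assumption 4.1.

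**Theorem 4.8.** *Let $y_d^\alpha$ be constructed from $K\psi$, with $K$ fixed and sufficiently large. There are $\sigma<1$ and $\rho,\bar\mu>0$ such that, for $0\le\alpha\le\bar\mu$ and $\mu^0\le\bar\mu$, Algorithm 3.1 with $\sigma_k=\sigma$ preserves the inequality*
$$\|\lambda^k-\lambda(\mu^k)\|_X\le\rho\sqrt{\mu^k}.$$
*It thus reaches $\mu^k\le\varepsilon$ in $\mathcal O(\log(1/\varepsilon))$ steps, uniformly in $\alpha$.*

*Proof.* In this proof, constants are independent of $K\ge1$, whereas $\bar\mu$ may depend on $K$. The constants in (12) and (13), and hence $c_2$, acquire the factor $1/K$. The constant in (14) and $c_1$ are unchanged. For large $K$, Lemma 4.3 therefore gives $\lambda(\mu)-\alpha\ge c_1\sqrt\mu/2$ in $U$.

Consider the ball $\|\lambda-\lambda(\mu)\|_X\le4\rho\sqrt\mu$ with $\rho$ small. For $\lambda$ in this ball we have $\lambda-\alpha\ge c_1\sqrt\mu/4$ in $U$. There, Lemma 2.1 gives $s\le c\sqrt\mu$, $u'\le c$, and $|u''|\le c/\sqrt\mu$.

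Outside $U$ we use $u'\le1/(\alpha+\mu)$, and $u'\le\mu/(|\lambda|-\alpha)^2$ for $|\lambda|>\alpha$. Dyadic summation of (13) yields
$$\int_{\Omega\setminus U}u'(\lambda;\mu)\le c(1/K+\mu).$$

The remainder in (8) thus satisfies $\|R\|_{L^1}\le c(\rho+1/K+\mu)\|\lambda-\lambda(\mu)\|_X$. By (2) and (8), the error after the step is at most $c\|R\|_{L^1}$. For small $\rho$, $1/K$, and $\bar\mu$, a Newton step in this ball reduces the error by the factor $1/4$.

Finally, Theorem 2.2 gives
$$\|\lambda^k-\lambda(\sigma\mu^k)\|_X\le\big(\rho+2\sqrt\omega(1-\sqrt\sigma)\big)\sqrt{\mu^k}\le4\rho\sqrt{\sigma\mu^k}$$
for a fixed $\sigma$ close to $1$. ∎

## 5 A long step method

We now drop Assumption 4.1 and the elliptic structure. Let $\Omega$ be any measure space of finite measure $\omega>0$, let $Y$ be a Hilbert space, and let
$$S:L^p(\Omega)\to Y,\qquad\|S\|\le c_S,\qquad1\le p\le2,$$
be linear, with a known bound $c_S>0$. We consider (1) with $y_d\in Y$, the tracking term measured in $Y$, and any $\alpha\ge0$.

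A solution $u^*$ exists by weak compactness, and we fix one. The identities (3) and (4) remain valid with $\lambda^*=S^*(y_d-Su^*)\in L^{p'}$, where $1/p+1/p'=1$.

Newton's method linearizes (5) with a slope of order $\alpha+\mu/s^2$. We use the slope $\alpha+\tau\mu/s$ instead and keep it fixed during a whole stage. After each linear solve, the control is returned pointwise to the curve (5).

**Algorithm 5.1** (one stage). Given a control $u$ with slack $s$ and a bound $\Delta>0$ on its cost error:

1. Set
$$\mu=\frac\Delta{100\,\omega},\quad\delta=c_S\sqrt{2\Delta},\quad\Lambda=\delta^p\Delta^{1-p},\quad\tau=\sqrt{\frac{600\Lambda}\mu},\quad T=\lceil5\tau\rceil,\quad g=\alpha+\frac{\tau\mu}s.$$
2. Set $u^0=u$ and $\lambda^0=\alpha u+q^0$, where $q^0=\operatorname{soft}_{\alpha+\Lambda}\big(S^*(y_d-Su)\big)$.
3. For $j=1,\dots,T$, solve the linear system
$$\hat\lambda^j=S^*(y_d-S\hat u^j),\qquad\hat\lambda^j-g\hat u^j=\lambda^{j-1}-gu^{j-1}, \tag{15}$$
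and then the pointwise equations
$$u^j=u(\lambda^j;\mu),\qquad\lambda^j+gu^j=\hat\lambda^j+g\hat u^j. \tag{16}$$
4. With $\bar u=\frac1T\sum_{j=1}^Tu^j$ and $w=\frac1T\sum_{j=1}^T(\hat u^j-u^j)$, return
$$u^{\rm new}=\tfrac1{10}u+\tfrac9{10}\big(\bar u+w\,\mathbf 1_{\{|w|\le s/20\}}\big).$$

If $s$ is bounded away from zero, then $g$ is bounded above and below by positive constants. Hence $S^*S+g$ is invertible on $L^2$, and (15) has a unique solution. For the model problem, (15) is the Newton system of [20] with $u'$ replaced by $1/g$. Equation (16) is the cubic equation (5) with $\alpha$ replaced by $\alpha+g(x)$.

The iterates need not stay near the central path. The barrier serves only to control the convex functional
$$B(u)=\int\Big(\frac{s_+^*}{s_+}+\frac{s_-^*}{s_-}\Big).$$

**Lemma 5.2.** *Suppose that $\operatorname{ess\,inf}s>0$, $B(u)\le4\omega$, and $J(u)-J(u^*)\le\Delta$. Then $u^{\rm new}$ has the same three properties with $\Delta/2$ in place of $\Delta$.*

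*Proof.* Define
$$E^j=\int\frac{\big(\lambda^j-\lambda^*-g(u^j-u^*)\big)^2}{g}.$$

(i) *The initial error.* Let $e=S^*(y_d-Su)-\lambda^*$. By (3),
$$\|e\|_{L^{p'}}\le\delta,\qquad\int s|q^*|\le H(u)\le\Delta.$$

Where $|e|\le\Lambda$, the value $q^0$ lies between $0$ and $q^*$ and within $2\Lambda$ of $q^*$. Thus $(q^0-q^*)^2\le2\Lambda|q^*|$ there. On the remaining set, $|q^0-q^*|\le2|e|$. This set is null for $p=1$, and for $p>1$
$$\int_{\{|e|>\Lambda\}}e^2\le\Lambda^{2-p'}\delta^{p'}=\Lambda\Delta.$$
Since $s\le1$, we obtain $\int s(q^0-q^*)^2\le6\Lambda\Delta$.

For either sign, $(u-u^*)^2=(s_\pm-s_\pm^*)^2\le s_\pm^2+2s_\pm^*$. Choosing the sign with $s_\pm=s$ gives
$$\int\frac{(u-u^*)^2}s\le\omega+2B(u)\le9\omega.$$

Now $\lambda^0-\lambda^*-g(u-u^*)=q^0-q^*-(\tau\mu/s)(u-u^*)$ and $g\ge\tau\mu/s$. Therefore
$$E^0\le\frac{12\Lambda\Delta}{\tau\mu}+18\tau\mu\omega=20\tau\mu\omega\le4T\mu\omega.$$

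(ii) *The inner iteration.* Step (15) preserves $\lambda-gu$, and step (16) preserves $\lambda+gu$. Using $(\xi+g\zeta)^2-(\xi-g\zeta)^2=4g\xi\zeta$ twice, we find
$$E^j=E^{j-1}+4\langle\hat\lambda^j-\lambda^*,\hat u^j-u^*\rangle-4\langle\lambda^j-\lambda^*,u^j-u^*\rangle.$$
The first inner product equals $-\|S(\hat u^j-u^*)\|^2$. By (4) with $\eta_\pm=\mu/s_\pm^j$, the second equals
$$\alpha\|u^j-u^*\|^2+H(u^j)+\mu B(u^j)-2\mu\omega.$$
Summation gives
$$E^T+4\sum_{j=1}^T\Big(\|S(\hat u^j-u^*)\|^2+\alpha\|u^j-u^*\|^2+H(u^j)+\mu B(u^j)\Big)=E^0+8T\mu\omega\le12T\mu\omega.$$
By convexity,

$$\|S(\bar u+w-u^*)\|^2+\alpha\|\bar u-u^*\|^2+H(\bar u)+\mu B(\bar u)\le3\mu\omega=0.03\,\Delta. \tag{17}$$

(iii) *The gap between the two averages.* For $z^j=\lambda^j-gu^j$, equations (15) and (16) imply $z^j-z^{j-1}=2g(\hat u^j-u^j)$. Hence $w=(z^T-z^0)/(2Tg)$, and

$$\int gw^2\le\frac{E^T+E^0}{2T^2}\le\frac{8\mu\omega}T\le0.08\,\Delta. \tag{18}$$

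Let $\tilde w=w\mathbf 1_{\{|w|>s/20\}}$ be the part discarded in step 4. Pointwise,
$$|\tilde w|^p\le(20/s)^{2-p}w^2\le20w^2/s.$$
Using (18), $g\ge\tau\mu/s$, and $\tau^2=60000\,\omega(\delta/\Delta)^p$, we obtain
$$\|\tilde w\|_{L^p}^p\le\frac{160\,\omega}{\tau T}\le\frac{32\,\omega}{\tau^2}=\frac1{1875}\Big(\frac\Delta\delta\Big)^p.$$
As $p\le2$, it follows that
$$\|S\tilde w\|\le\frac{c_S\Delta}{\delta\sqrt{1875}}\le0.02\sqrt\Delta.$$

(iv) *The new control.* By step 4,
$$\tfrac1{20}s_\pm+\tfrac9{10}\bar s_\pm\le s_\pm^{\rm new}\le\tfrac3{20}s_\pm+\bar s_\pm.$$
The left inequality shows that $\operatorname{ess\,inf}s^{\rm new}>0$. With (17), it also gives $B(u^{\rm new})\le\frac{10}9\cdot3\omega\le4\omega$.

The functional $H$ is a linear function of the slacks with nonnegative coefficients. The right inequality therefore gives $H(u^{\rm new})\le0.18\,\Delta$.

Finally, (3), (17), (18), and $g\ge\alpha$ yield
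$$\|S(u^{\rm new}-u^*)\|\le\big(0.1\sqrt2+\sqrt{0.03}+0.02\big)\sqrt\Delta\le0.34\sqrt\Delta,$$
$$\sqrt\alpha\,\|u^{\rm new}-u^*\|\le\big(0.1\sqrt2+\sqrt{0.03}+\sqrt{0.08}\big)\sqrt\Delta\le0.6\sqrt\Delta.$$
By (3), the new cost error is at most $(0.18+0.06+0.18)\Delta<\Delta/2$. ∎

**Theorem 5.3.** *Let $S:L^p(\Omega)\to Y$ have norm at most $c_S$, where $1\le p\le2$. Let $\alpha\ge0$ and $0<\varepsilon<J(0)$. Starting from $u=0$ and $\Delta=J(0)$, repeat Algorithm 5.1 and halve $\Delta$ after each stage. After $k=\lceil\log_2(J(0)/\varepsilon)\rceil$ stages, the control is feasible and satisfies*
$$J(u)-J(u^*)\le\varepsilon.$$
*The total number of linear systems (15) is at most*
$$k+C\sqrt\omega\,\Big(\frac{c_S^2}\varepsilon\Big)^{p/4}$$
*with an absolute constant $C$. These systems involve at most $k$ different operators.*

*Proof.* The control $u=0$ has $s=1$, $B(0)=2\omega$, and cost error at most $J(0)$. Lemma 5.2 therefore applies to every stage. A stage uses one operator and solves at most $1+5\tau$ systems, where
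$$\tau^2=60000\,\omega\,(2c_S^2/\Delta)^{p/2}.$$
The values of $\tau$ form a geometric sequence with ratio at least $2^{1/4}$, and $\Delta>\varepsilon$ in the last stage. Summation proves the bound. ∎

**Remark 5.4.** The measure space may be a set of mesh cells. The theorem thus also gives a mesh independent bound for piecewise constant controls, provided the discrete operators are uniformly bounded on $L^p$. The numerical constants have not been optimized.

## 6 Examples

By duality, the exponent in Theorem 5.3 is determined by the integrability of the adjoint state.

**Example 1.** For the model problem, (2) gives $p=1$, so $\mathcal O(\varepsilon^{-1/4})$ linear systems suffice for every $\alpha\ge0$. For $\alpha=0$ and under Assumption 4.1, the methods of Theorem 4.5 need at least $c\varepsilon^{-1/2}$ steps for the same cost error.

The upper bound uses only that $S$ maps $L^2$ into $L^\infty$ [7]. It therefore persists for bounded measurable, uniformly elliptic coefficients in dimension $d\le3$, with control and observation on arbitrary measurable subsets.

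**Example 2.** Let the spatial domain be smooth, bounded, and three-dimensional. Track the state in $L^2$ of the domain, or of the space-time cylinder over a finite time interval. Standard regularity and embedding theorems give the following counts.

| Problem | Range of $S^*$ | $p$ | Linear systems |
|---|---|---|---|
| Heat equation, distributed control | $H^{2,1}\subset L^{10}$ | $10/9$ | $\mathcal O(\varepsilon^{-5/18})$ |
| Wave equation, distributed control | $L^\infty(H^1_0)\subset L^6$ | $6/5$ | $\mathcal O(\varepsilon^{-3/10})$ |
| Laplace equation, Dirichlet boundary control | $H^{1/2}(\partial\Omega)\subset L^4$ | $4/3$ | $\mathcal O(\varepsilon^{-1/3})$ |

## Conclusion

For the elliptic model problem, the worst case complexity of pathfollowing along polynomial arcs in a two-sided neighborhood has been determined up to constants. It is of square root type. Pointwise elimination of the control, combined with suitable weights, lowers the exponent to $1/4$ uniformly in $\alpha$, and to $p/4$ for operators bounded on $L^p$.

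We do not know whether $p/4$ is optimal. For fixed $\alpha>0$ and sufficiently small $\varepsilon$, the bound of Theorem 3.2 is the smaller one. Inexact solves and the cost of the individual linear systems have not been analyzed.
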